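# Hierarchical Kernel Density Estimators Learn Isoperimetric Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hierarchical kernel density estimator of Kerpicci, Ozkan and Kozat weights the prunings of a binary tree, and the bandwidths inside each region, by their past likelihood. It is known to perform as well as the best pruning. We ask which pruning that is, and answer the question for i.i.d. data, exact Gaussian kernels and an unbounded bandwidth set. For a positive Hölder density in dimension $d\ge2$, the weights concentrate almost surely on the minimizers of an isoperimetric functional, which depends on the density only through its values on the walls of the regions. We obtain the learned bandwidths and the cumulative excess loss with exact constants. The loss after $T$ instances has order $T^{d/(d+1)}(\log T)^{1/(d+1)}$. In dimension one the functional is random, and every pruning is the limit with positive probability. For a smooth density that vanishes on the boundary of the observation space, the tree is not split at all, provided that the first cut meets the region where the density is positive.**

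***Index Terms*—Online kernel density estimation, context tree weighting, bandwidth selection, weighted perimeter, on-line nearest neighbor graph.**

## I. Introduction

A kernel density estimator (KDE) with one bandwidth cannot suit both the sharp and the flat parts of a density. Kerpicci, Ozkan and Kozat [1] address this with a binary tree. Each node runs Gaussian KDEs on the instances in its own region and mixes the bandwidths by past likelihood. Context tree weighting [2] then mixes all prunings of the tree. Their theorem bounds the regret against the best pruning by a constant. It does not say which pruning is best, or how good that pruning is.

Classical bandwidth theory [3] suggests that the tree should separate regions of different curvature, and use bandwidths of order $T^{-1/(d+4)}$ in each. We show that it does neither. Let $d\ge2$, and let $f$ be positive on the unit cube and Hölder with exponent above $1/2$. Then the weights concentrate on the partitions $\mathcal P$ that minimize

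$$\sum_{\theta\in\mathcal P}\Big(\int_{\partial\theta}f\Big)^{\frac d{d+1}}|\theta|^{\frac1{d+1}},\tag{1}$$

where $|\theta|$ is the volume of the region $\theta$.

The reason is that a region discards the part of each kernel that crosses its walls. At bandwidth $\delta$, this costs order $\delta\int_{\partial\theta}f$ per instance, which dominates the smoothing bias. Small bandwidths are penalized by sampling noise, whose cost under log-loss is proportional to the volume. Balancing the two gives (1).

A third cost matters in low dimensions. An early instance at distance $\rho$ from its predecessors costs about $\rho^2/(2\delta^2)$, and the weights never forget it. This start-up cost is negligible for $d\ge3$. For $d=2$ it is eight times the noise cost. For $d=1$ it dominates the noise, so the first instances influence the partition forever.

### A. Related Work

Likelihood based bandwidth selection has mostly been studied for one global bandwidth on the line, with leave-one-out cross validation in place of the sequential score [4]. Schuster and Gregory [5] showed that extreme spacings can make it inconsistent, and Chow, Geman and Wu [6] proved consistency under compact support assumptions.

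The closest results are those of Hall [7], [8] and van Es [9]. Hall showed that restriction to an interval, and the tails of the kernel and the density, can govern the selected bandwidth and the Kullback–Leibler loss. Van Es showed that jumps of the density change the order of the cross validated bandwidth. The observation that edges and long spacings can outweigh curvature is due to these works. We treat every dimension, the sequential score and the choice of partition, with almost sure constants.

Predictive histograms attain cumulative excess loss $T^{1/3}$, up to logarithms, for positive densities with a bounded derivative on an interval [10]. The lag of likelihood weights behind the currently best predictor is known as the catch-up phenomenon [11], and our start-up cost is an extreme instance of it. An upward drift of a sequentially learned bandwidth on heavy tailed data was recently observed numerically in [12].

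For discrete sources, penalized likelihood recovers the true context tree [13]. For piecewise constant models, posterior concentration rates are known [14]. The local models in those works conserve mass, so no wall cost arises.

The fact that Gaussian mass crossing a surface measures its area is classical [15]. It links graph cuts to weighted perimeters [16], and balanced graph cuts converge to isoperimetric problems [17]. There the cut is the stated objective, whereas here it arises from a likelihood.

Finally, Penrose and Wade [18] and Wade [19] studied the on-line nearest neighbor graph of uniform points. Its total squared edge length converges for $d=1$, and has mean asymptotic to $\pi^{-1}\log n$ for $d=2$. We prove the almost sure, nonuniform version that we need.

### B. Contributions

- We determine the learned bandwidths, the excess loss of every node and the exponential rate of every partition weight, for piecewise Hölder positive densities and every learning rate in $(0,1]$ (Theorem 1).
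- For $d\ge2$ and positive Hölder densities, we show that depth beyond a finite level is never used in the limit (Theorem 2).
- For $d=1$, we show that every pruning is the limit with positive probability, whatever the positive Hölder density (Theorem 3).
- For smooth densities that vanish on the outer boundary and are positive somewhere on the first cut, we show that all weight goes to the unsplit root (Theorem 4).

### C. Organization

Section II defines the estimator. Section III studies the costs incurred in one region, and Section IV combines them into the main theorem. Section V describes the limit partition. Section VI concludes.

## II. Problem Description

The instances $x_1,x_2,\ldots$ are i.i.d. with a bounded density $f$ that vanishes outside $S=[0,1]^d$. The tree has a fixed depth $D$. Its root $S$ is at layer $0$, and a node at layer $j<D$ is halved along coordinate $1+(j\bmod d)$. A partition $\mathcal P$ is the set of leaves of a pruning.

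Let $k_\delta$ be the density of $N(0,\delta^2I)$. As in [1], we index bandwidths by $g=1/(2\delta^2)$, and $g$ and $\delta$ are always tied in this way. For $t\ge2$, the node $\theta$ computes

$$\hat f_t^\theta(x;g)=\frac1{t-1}\sum_{i<t}1_\theta(x_i)\,k_\delta(x-x_i),\qquad x\in\theta.\tag{2}$$

This is [1, Eq. (11)] with the kernel evaluated exactly rather than through random features. The authors of [1] use a finite set of values of $g$ and propose to keep adding larger ones. We make all of $g\in\{1,2,\ldots\}$ available, with prior $\alpha_1(g)=1/(g(g+1))$.

Let $\tau$ be the time of the first visit to $\theta$. That visit has no predecessor and is not scored, so we put $I_t^\theta=1\{x_t\in\theta,\ t>\tau\}$. For a learning rate $h\in(0,1]$, the bandwidth weights and the node estimate are

$$\alpha_t^\theta(g)\propto\alpha_1(g)\prod_{i<t:\,I_i^\theta=1}\hat f_i^\theta(x_i;g)^h,\qquad \tilde f_t^\theta=\sum_g\alpha_t^\theta(g)\hat f_t^\theta(\cdot\,;g).\tag{3}$$

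Let $\tilde f_t^{\mathcal P}$ equal $\tilde f_t^\theta$ on each $\theta\in\mathcal P$. For any positive prior $\omega_1$, such as the context tree prior, the partition weights and the final estimate are

$$\omega_t(\mathcal P)\propto\omega_1(\mathcal P)\prod_{\theta\in\mathcal P}\ \prod_{i<t:\,I_i^\theta=1}\tilde f_i^\theta(x_i)^h,\qquad f_t=\sum_{\mathcal P}\omega_t(\mathcal P)\tilde f_t^{\mathcal P}.\tag{4}$$

Our aim is to find the limits of these weights. We consider two classes of densities, both with an exponent $\beta\in(1/2,1]$.

**Assumption A.** We have $\inf_Sf>0$, and $S$ is a finite union of axis-parallel boxes in whose interiors $f$ is $\beta$-Hölder.

**Assumption B.** We have $\|\sqrt{f(\cdot-u)}-\sqrt f\|_{L^2(\mathbb R^d)}\le C\|u\|^\beta$ for all $u$. Also, $f$ is bounded away from zero on some ball centered on the first cut $\{x^{(1)}=1/2\}$.

Assumption B covers every $C^2$ density on $\mathbb R^d$ that is supported in $S$ and is not identically zero on the first cut. Indeed, such a density satisfies $\|\nabla f\|^2\le Cf$, so $\sqrt f$ is Lipschitz.

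We fix a node and usually drop it from the notation. Nodes of probability zero incur no loss and are ignored. The excess losses are

$$l_t(g)=I_t\log\frac{f(x_t)}{\hat f_t(x_t;g)},\qquad L_{m,n}(g)=\sum_{m<t\le n}l_t(g),\qquad \tilde L_T(\theta)=\sum_{t\le T}I_t\log\frac{f(x_t)}{\tilde f_t(x_t)}.$$

We write $L_T=L_{0,T}$ and $\tilde L_T(\mathcal P)=\sum_{\theta\in\mathcal P}\tilde L_T(\theta)$. Then $\alpha_{T+1}(g)\propto\alpha_1(g)e^{-hL_T(g)}$, and almost surely

$$\log\frac{\omega_{T+1}(\mathcal P)}{\omega_{T+1}(\mathcal P')}=-h\big(\tilde L_T(\mathcal P)-\tilde L_T(\mathcal P')\big)+O(1).\tag{5}$$

The bounded term comes from the priors and the first visits. Giving the first visits any positive score independent of $g$ would change only this term.

Two standard facts are used repeatedly. First, concavity of $z\mapsto z^h$ gives
$$\sum_g\alpha_1(g)e^{-hL_T(g)}=\prod_{t\le T}\sum_g\alpha_t(g)e^{-hl_t(g)}\le e^{-h\tilde L_T(\theta)}.$$
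Hence, for every $g$,

$$\tilde L_T(\theta)\le L_T(g)+h^{-1}\log(g(g+1)).\tag{6}$$

Second, suppose that $z_t>0$ is adapted, $a_t$ is predictable and $\mathbb E[z_t\mid\text{past}]\le e^{a_t}$. Markov's inequality gives, over any fixed range of times,

$$\Pr\Big(\sum_t\log z_t\ge\sum_ta_t+y\Big)\le e^{-y}.\tag{7}$$

"Eventually" means almost surely for all large $T$. Unless stated otherwise, such claims come from a union bound over $g\le T^2$ and times up to $T$, followed by the Borel–Cantelli lemma. Positive constants $c,C$ do not depend on $t$, $T$ or $g$. They are deterministic in probability estimates, and may depend on the sample path in almost sure conclusions. Throughout, $q=\max(d,2)$.

## III. Costs of a Single Region

### A. The Wall Cost

Put $F=f1_\theta$, $\mu=\int F$ and $\bar F_\delta=k_\delta*F$, so that $\bar F_\delta$ is the mean of (2). The leaked mass and the smoothing loss are
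$$\Lambda(\delta)=\mu-\int_\theta\bar F_\delta,\qquad K(\delta)=\int F\log\frac F{\bar F_\delta}.$$
With $H(a,b)=a\log(a/b)-a+b\ge0$, we have $K(\delta)=\int_{\mathbb R^d}H(F,\bar F_\delta)$. Under Assumption A, $c\le\bar F_\delta\le C$ on $\theta$ for all $\delta\le1$.

Let $\Phi$ be the standard normal distribution function, and define

$$\sigma(a,b)=\int_0^\infty\Big[H\big(a,a\Phi(u)+b\Phi(-u)\big)+H\big(b,b\Phi(u)+a\Phi(-u)\big)\Big]du.\tag{8}$$

Then $\sigma(a,a)=0$ and $\sigma(a,0)=\kappa a$, where $\kappa=-\int_0^\infty\log\Phi(u)\,du\approx0.478$. Under Assumption A, the wall cost of the node is

$$\Sigma_\theta=\kappa\int_{\partial\theta}f+\int_{\Gamma\cap\operatorname{int}\theta}\sigma(f^+,f^-).\tag{9}$$

Here $\Gamma$ is the union of the faces of the boxes, $f^\pm$ are the one-sided limits, and $f$ on $\partial\theta$ is the limit from inside. For $d=1$ the surface integrals are sums. The second term vanishes when $f$ is continuous on $S$.

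**Lemma 1.** *Let $\delta\le1$.*

*(a) We have $\Lambda(\delta)\le C\delta$. If $f\ge c$ on the part of $\theta$ inside some ball centered on $\partial\theta$, then also $\Lambda(\delta)\ge c\delta$.*

*(b) We have $\int F/\bar F_\delta\le C$ and $k_\delta*(F/\bar F_\delta)\le C$.*

*(c) Under Assumption A, $K(\delta)=(\Sigma_\theta+o(1))\delta$ as $\delta\to0$.*

*(d) Under Assumption B, $K(\delta)\le C\delta^p\log(1/\delta)$ for small $\delta$, where $p=2\beta$ for the root and $p=1$ for other nodes.*

*Proof of Lemma 1.* (a) We have $\Lambda(\delta)=\int F(y)\Pr(y+\delta Z\notin\theta)\,dy$ with $Z$ standard normal. A face at distance $s$ from $y$ is crossed with probability $\Phi(-s/\delta)$. Summing over faces gives the upper bound. For the lower bound, keep only the points of the ball that lie within $\delta$ of a face through its center.

(b) Tile $S$ by equal cubes of side comparable to $\delta$. On a cube $Q$ we have $\bar F_\delta\ge c\delta^{-d}\int_QF$, so $\int_QF/\bar F_\delta\le C\delta^d$. Sum over the cubes, using $\sum_Q\delta^d\sup_Qk_\delta(\cdot-y)\le C$ for the second claim.

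(c) Extend the faces of $\theta$ and of the boxes to finitely many hyperplanes, and put $r=\delta\log(1/\delta)$. The kernel has mass $O(\delta^2)$ outside radius $r$. Hence the points farther than $r$ from $\theta$ contribute $O(\delta^2)$ to $\int H(F,\bar F_\delta)$.

Among the other points, those within $r$ of two hyperplanes have volume $O(r^2)$ and a bounded integrand. Those within $r$ of no hyperplane lie in $\theta$, where $H\le C(F-\bar F_\delta)^2=O(r^{2\beta})$. All these contributions are $o(\delta)$.

Each remaining point has the form $x=y+\delta u\,\mathbf n$, where $y$ lies on one hyperplane, $\mathbf n$ is its normal and $|u|\le\log(1/\delta)$. At such a point,
$$F(x)=F^{\operatorname{sign}u}(y)+O(r^\beta),\qquad\bar F_\delta(x)=F^+(y)\Phi(u)+F^-(y)\Phi(-u)+O(r^\beta).$$
Inside $\theta$ we use that $H$ is Lipschitz on $[c,C]^2$, and outside that $H(0,b)=b$. The errors contribute $O(r^{1+\beta})=o(\delta)$. Integration over $u$ and $y$ gives $\delta\Sigma_\theta+o(\delta)$.

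(d) Let $m\ge e$. If $a\le mb$, then $H(a,b)\le C(\log m)(\sqrt a-\sqrt b)^2$. If $a>mb$, then $H(a,b)\le a\log(a/b)\le a\,\frac{\log m}m\,\frac ab$. Taking $m=\delta^{-2}$ and using (b), we get
$$K(\delta)\le C\log(1/\delta)\Big(\big\|\sqrt F-\sqrt{\bar F_\delta}\big\|_2^2+\delta^2\Big).$$
Since $(\sqrt a-\sqrt b)^2$ is convex in $b$, the squared norm is at most $\int k_\delta(u)\|\sqrt F-\sqrt{F(\cdot-u)}\|_2^2\,du$. The inner squared norm is at most $C\|u\|^{2\beta}$ for the root. For another node, the factor $1_\theta$ adds at most $C\|u\|$. □

### B. The Start-Up Cost

If $I_t=1$, let $\rho_t$ be the distance from $x_t$ to the nearest earlier instance in $\theta$. Otherwise let $\rho_t=0$. These are the edge lengths of the on-line nearest neighbor graph of the node. Put
$$M(n)=\sum_{t\le n}\rho_t^2,\qquad N(\delta)=\sum_{t\ge1}\rho_t^2\,1\{\rho_t>\delta\}.$$

**Lemma 2.** *(a) For every sequence and $0<r\le\sqrt d$, at most $Cr^{-d}$ edges are longer than $r$. Consequently $gN(\delta)\le C\delta^{-q}$ for $d\ne2$, and $gN(\delta)\le C\delta^{-2}\log(2/\delta)$ for $d=2$.*

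*(b) For $d=1$, the sum $W_\theta=\sum_t\rho_t^2$ is finite and almost surely positive.*

*(c) For $d=2$, under Assumption A, almost surely $M(n)\sim\frac{|\theta|}\pi\log n$ as $n\to\infty$, and $N(\delta)\le(1+o(1))\frac{|\theta|}\pi\log\delta^{-2}$ as $\delta\to0$.*

*Proof of Lemma 2.* The instances with $\rho_t>r$ are $r$-separated, which gives the count. Summing over dyadic ranges of lengths gives the rest of (a) and the finiteness in (b). Positivity holds because the instances are almost surely distinct.

For (c), put $r_t=t^{-1/2}\log t$. Discs centered in $\theta$ satisfy $\int_{B(x,r)}F\ge cr^2$ for $r\le1$. Thus $\Pr(\rho_t>r_t)$ is summable, and $\rho_t\le r_t$ for all large $t$.

Let $X_t$ be the set of instances in $\theta$ before time $t$, and put
$$y_t=1_\theta(x_t)\min\{\operatorname{dist}(x_t,X_t),r_t\}^2,\qquad m_t=\mathbb E[y_t\mid\text{past}].$$
Then $y_t=\rho_t^2$ for all large $t$. The martingale $\sum(y_t-m_t)$ converges because $\sum r_t^4<\infty$.

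Changing one earlier instance changes $m_t$ by at most $Cr_t^4$. By McDiarmid's inequality, $|m_t-\mathbb Em_t|\le t^{-5/4}$ for all large $t$. Finally, dominated convergence gives
$$t\,\mathbb Em_t=\int_\theta f(x)\int_0^{\log^2t}\Big(1-\int_{B(x,\sqrt{u/t})}F\Big)^{t-1}du\,dx\longrightarrow\int_\theta\frac{f(x)}{\pi f(x)}\,dx=\frac{|\theta|}\pi.$$
This proves the claim for $M$. Since $\rho_t\le r_t$ for large $t$, we have $N(\delta)\le M(\lceil\delta^{-2}\log^3(1/\delta)\rceil)$ for small $\delta$, which proves the claim for $N$. □

To connect the edges with the loss, write
$$\lambda_t=(t-1)\delta^d,\qquad U_t=\hat f_t(\cdot\,;g)/\bar F_\delta,\qquad v_t=U_t(x_t).$$
When $I_t=1$, the definition (2) gives

$$c\lambda_t^{-1}e^{-g\rho_t^2}\le\hat f_t(x_t;g)\le g^{d/2}e^{-g\rho_t^2}.\tag{10}$$

Since $\bar F_\delta\le C$ and $g\delta^2=1/2$, it follows that

$$-\log v_t\le C+\log\lambda_t+g\rho_t^21\{\rho_t>\delta\}.\tag{11}$$

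For $v\ge1/2$ we have $-\log v\le1-v+(v-1)^2$. For $v<1/2$ we can use (11) together with $1\le4(v-1)^2$. In both cases,

$$-\log v_t\le1-v_t+C\log(e+\lambda_t)(v_t-1)^2+g\rho_t^21\{\rho_t>\delta\}.\tag{12}$$

### C. Lower Bounds for All Bandwidths

**Lemma 3.** *For every bounded $f$, the following hold eventually.*

*(a) $L_{m,n}(g)\ge(n-m)\Lambda(\delta)-T^{3/5}$ for all $0\le m\le n\le T$ and $g\le T^2$.*

*(b) $\tilde L_T(\theta)\ge\sum_{t\le T}\sum_g\alpha_t(g)\Lambda(\delta)-T^{3/5}$.*

*(c) $L_T(g)\ge c\min(T,\delta^{-q})-2T^{3/5}$ for all $g$.*

*Proof of Lemma 3.* The mass $\int_\theta\hat f_t$ is an average of $t-1$ i.i.d. variables in $[0,1]$ with mean $\mu-\Lambda(\delta)$. By Hoeffding's inequality, eventually

$$\int_\theta\hat f_t(\cdot\,;g)-\mu\le-\Lambda(\delta)+C\sqrt{(\log T)/t}\tag{13}$$

for $2\le t\le T$ and $g\le T^2$. The bound extends to $g>T^2$, because then $\Lambda(\delta)\le C/T$, and the mass never exceeds the empirical frequency of $\theta$.

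On the predictable event $\{t>\tau\}$ we have $\mathbb E[e^{-l_t}\mid\text{past}]\le1+\int_\theta\hat f_t-\mu$. So (7) with $y=7\log T$, together with (13), proves (a). The same argument applied to $\tilde f_t$ proves (b).

For (c), first let $g>T^2$. Since $\int f|\log f|<\infty$, the law of large numbers and (10) give
$$L_T(g)\ge gM(T)-\tfrac d2T\log g-CT,$$
which eventually exceeds $T$ for all such $g$.

Now let $g\le T^2$. If $d=1$, let $n$ be the time of the second visit to $\theta$. By (10), $L_n(g)\ge g\rho_n^2-C\log T$, and we apply (a) to $L_{n,T}$.

If $d\ge2$, subadditivity of the square root gives, on $\{t>\tau\}$,
$$\mathbb E[e^{-l_t/2}\mid\text{past}]=1-\mu+\int_\theta\sqrt{f\hat f_t}\le1-\mu+C\sqrt{t\delta^d}.$$
For a small constant $c_0$, this is at most $e^{-\mu/2}$ up to time $n=\min(T,\lfloor c_0\delta^{-d}\rfloor)$. By (7), eventually $L_n(g)\ge\mu n-C\log T$. We again apply (a) to $L_{n,T}$. □

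## IV. The Learned Bandwidths and Partition

Assumption A holds throughout this section. Put $\ell_T=1$ for $d=1$ and $\ell_T=\log T$ for $d\ge2$. Define

$$s_T=\Big(\frac{\ell_T}T\Big)^{\frac1{q+1}},\qquad A_\theta=\begin{cases}W_\theta,&d=1,\\[3pt]\dfrac{3|\theta|}{4\pi},&d=2,\\[7pt]\dfrac{d\,|\theta|}{2(d+1)(4\pi)^{d/2}},&d\ge3.\end{cases}\tag{14}$$

Since $Ts_T\ge T^{2/3}$ for large $T$, errors of order $T^{3/5}$ are negligible at the scale $Ts_T$.

### A. Loss of a Fixed Bandwidth

**Lemma 4.** *Almost surely, uniformly over $g$ with $s_T/\log T\le\delta\le s_T\log T$,*

$$L_T(g)=(1+o(1))\Big(T\Sigma_\theta\delta+\frac{A_\theta\ell_T}{q\,\delta^q}\Big).\tag{15}$$

*Eventually, all other $g$ satisfy $L_T(g)\ge cTs_T\log T$.*

*Proof of Lemma 4.* For $\delta$ above the window, the last claim follows from Lemmas 3(a) and 1(a). For $\delta$ below it, use Lemma 3(c) and $s_T^{-q}=Ts_T/\ell_T$.

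Inside the window, $\delta=T^{-1/(q+1)+o(1)}$, and the right side of (15) is at least $cTs_T$. Put
$$t_0=\lfloor\delta^{-d}/\log T\rfloor,\qquad t_1=\lceil\delta^{-d}\rceil,\qquad t_2=\lceil\delta^{-d}\log^2T\rceil.$$
Eventually $\tau<t_0<t_1<t_2<T$.

*1) Size of the noise:* We claim that eventually, uniformly over the window and $t_1<t\le T$,

$$\sup_\theta|U_t-1|\le C\Big(\sqrt{\frac{\log T}{\lambda_t}}+\frac{\log T}{\lambda_t}\Big),\tag{16}$$

$$Q_t:=\int_\theta f\,(U_t-1)^2=(1+o(1))\frac{|\theta|}{(4\pi)^{d/2}\lambda_t}.\tag{17}$$

The summands of (2) have size and variance at most $C\delta^{-d}$. Bernstein's inequality gives (16) on a grid of mesh $T^{-3}$. It extends to $\theta$ because $\hat f_t-\bar F_\delta$ has Lipschitz constant $C\delta^{-d-1}\le T^2$.

For (17) we use Talagrand's inequality in the form of [20, Theorem 4]. Let $\xi_1,\ldots,\xi_n$ be i.i.d. and centered in a separable Hilbert space. Suppose that $\|\xi_i\|\le B$, and that $\mathbb E\langle\xi_i,w\rangle^2\le\varsigma^2$ for all unit vectors $w$. Then $Z=\|\sum_i\xi_i\|$ satisfies, for $0<\epsilon\le1$, $y>0$ and an absolute constant $C$,
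$$\Pr\big(|Z-\mathbb EZ|>\epsilon\,\mathbb EZ+C\varsigma\sqrt{ny}+CBy/\epsilon\big)\le2e^{-y}.$$

Take $n=t-1$ and $\xi_i=1_\theta(x_i)k_\delta(\cdot-x_i)/\bar F_\delta-1$ in $L^2(\theta,f\,dx)$, so that $Q_t=Z^2/n^2$. Here $B\le C\delta^{-d/2}\le C\sqrt n$, and Young's convolution inequality gives $\varsigma\le C$. Since $k_\delta^2=(4\pi\delta^2)^{-d/2}k_{\delta/\sqrt2}$, dominated convergence gives
$$\nu:=\mathbb E\|\xi_1\|^2=(4\pi\delta^2)^{-d/2}\int_\theta\frac{f\,\bar F_{\delta/\sqrt2}}{\bar F_\delta^2}-\mu\ \sim\ \frac{|\theta|}{(4\pi)^{d/2}\delta^d}.$$
Also $\mathbb EZ^2=n\nu$. With $\epsilon=1/\log T$, we obtain
$$|Z-\mathbb EZ|\le\frac{\sqrt{n\nu}}{\log T}+C\sqrt n\,(1+y)\log T$$
with probability at least $1-2e^{-y}$. As $\nu$ grows like a power of $T$, integration over $y$ gives $\operatorname{Var}Z=o(n\nu)$. Hence $\mathbb EZ\sim\sqrt{n\nu}$, and the choice $y=6\log T$ proves (17).

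*2) Sums along the sequence:* The conditional mean of $1_\theta(x_t)(v_t-1)^2$ is $Q_t$. That of $1_\theta(x_t)(v_t-1)$ is the average of the bounded centered variables $\langle\xi_i,1\rangle$, so it is eventually $O(\sqrt{(\log T)/t})$.

Set a term to zero whenever (16) fails at its time. This is a predictable event, and the remaining terms are $O(\log^2T)$. Azuma's inequality then gives, eventually, on each of the ranges $(t_1,t_2]$ and $(t_2,T]$,

$$\sum I_t(v_t-1)=O(T^{3/5}),\qquad\sum I_t(v_t-1)^2=\sum Q_t+O(T^{3/5}).\tag{18}$$

Put $V_{m,n}=-\sum_{m<t\le n}I_t\log v_t$. The variables $1_\theta(x_t)\log(f/\bar F_\delta)(x_t)$ are bounded and i.i.d. with mean $K(\delta)$. Hence, eventually, for all $m\le n\le T$,

$$L_{m,n}(g)=(n-m)K(\delta)+V_{m,n}+O(T^{3/5}).\tag{19}$$

*3) Times after $t_2$:* By (16), $v_t\to1$ uniformly, so $-\log v_t=1-v_t+(\frac12+o(1))(v_t-1)^2$. Moreover $\log(T/t_2)\sim(1-\frac d{q+1})\log T$. Then (17) and (18) give

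$$V_{t_2,T}=(1+o(1))\Big(1-\frac d{q+1}\Big)\frac{|\theta|\log T}{2(4\pi)^{d/2}\delta^d}+O(T^{3/5}).\tag{20}$$

*4) Times up to $t_2$:* We claim that

$$gM(t_0)-R\le V_{0,t_2}\le gN(\delta)+R,\qquad R=C(\log\log T)^2(\delta^{-d}+T^{3/5}).\tag{21}$$

For the upper bound, use (11) for $t\le t_1$, where $\lambda_t\le1$. On $(t_1,t_2]$ use (12) and (18). There $\lambda_t\le\log^2T$, and $\sum Q_t\le C\delta^{-d}\log\log T$ by (17).

For the lower bound, (10) gives $V_{0,t_0}\ge gM(t_0)-Ct_0\log T$. Lemma 3(a) and (19) give $V_{t_0,t_2}\ge-t_2K(\delta)-CT^{3/5}$. Both $t_0\log T$ and $t_2K(\delta)$ are $O(\delta^{-d})$, so (21) follows.

*5) Summation:* The term $R$ is negligible in (15), and $TK(\delta)\sim T\Sigma_\theta\delta$ by Lemma 1(c). It remains to add (20) and (21) using Lemma 2.

- For $d\ge3$, we have $gN(\delta)=O(\delta^{-d})$, so only (20) contributes. It gives $A_\theta\log T/(d\delta^d)$.
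- For $d=2$, (21) contributes $|\theta|\log T/(3\pi\delta^2)$ and (20) contributes $|\theta|\log T/(24\pi\delta^2)$. Their sum is $A_\theta\log T/(2\delta^2)$.
- For $d=1$, both $M(t_0)$ and $N(\delta)$ tend to $W_\theta$, so (21) contributes $W_\theta/(2\delta^2)$. The main term of (20) is $O(\delta^{-1}\log T)$ and is negligible. □

### B. Combination of Bandwidths and Partitions

Define

$$\delta_T^\theta=\Big(\frac{A_\theta}{\Sigma_\theta}\Big)^{\frac1{q+1}}s_T,\qquad J(\theta)=\big(\Sigma_\theta^{\,q}A_\theta\big)^{\frac1{q+1}},\qquad J(\mathcal P)=\sum_{\theta\in\mathcal P}J(\theta),\tag{22}$$

and let $J^*=\min_{\mathcal P}J(\mathcal P)$. If $d\ge2$ and $f$ is continuous on $S$, then $J(\mathcal P)$ is (1) multiplied by a constant depending only on $d$.

**Theorem 1.** *Under Assumption A, for every depth $D$ and every $h\in(0,1]$, the following hold almost surely.*

*(a) For each node and each $\epsilon>0$, the total weight under $\alpha_T^\theta$ of the bandwidths with $|\delta/\delta_T^\theta-1|>\epsilon$ is at most $e^{-c_\epsilon Ts_T}$ for large $T$, where $c_\epsilon>0$.*

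*(b) For each node, $\tilde L_T(\theta)\sim\frac{q+1}qJ(\theta)\,Ts_T$.*

*(c) For each partition,*
$$\lim_{T\to\infty}\frac{\log\omega_T(\mathcal P)}{Ts_T}=-h\,\frac{q+1}q\big(J(\mathcal P)-J^*\big).$$

*(d) If $J$ has a unique minimizer $\mathcal P^*$, then $\omega_T(\mathcal P^*)\to1$ and*
$$\sum_{t=2}^T\log\frac{f(x_t)}{f_t(x_t)}\sim\frac{q+1}q\,J^*\,Ts_T.$$

*Proof of Theorem 1.* (a) At $\delta=z\delta_T^\theta$, the bracket in (15) equals $J(\theta)Ts_T(z+z^{-q}/q)$. The last factor has its unique minimum $(q+1)/q$ at $z=1$. Let $g_T$ be an integer nearest to $1/(2(\delta_T^\theta)^2)$. Its prior weight is at least $T^{-2}$ for large $T$. By Lemma 4, every bandwidth with $|z-1|>\epsilon/2$ loses at least $cTs_T$ more than $g_T$ does, where $c$ depends on $\epsilon$. This bounds their total weight under $\alpha_{T+1}$, and (a) follows because $\delta_{T+1}^\theta/\delta_T^\theta\to1$.

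(b) The upper bound follows from (6) with $g=g_T$. For $h<1$ the mixture could in principle outperform every fixed bandwidth, so the lower bound needs its own argument.

Let $\hat\delta_t$ be the bandwidth of largest weight $\alpha_t(g)$ among $g\le t$. It is predictable, and $\hat\delta_t\sim\delta_t^\theta$ by (a). Put $G_t=\bar F_{\hat\delta_t}$ and write

$$\tilde L_T(\theta)=\sum_{t\le T}I_t\log\frac f{G_t}(x_t)-\sum_{t\le T}I_t\log\frac{\tilde f_t}{G_t}(x_t).\tag{23}$$

By Azuma's inequality, the first sum is $\sum_tK(\hat\delta_t)+O(T^{3/5})$. Since $\sum_{t\le T}s_t\sim\frac{q+1}qTs_T$, Lemma 1(c) shows that it is asymptotic to $\frac{q+1}qJ(\theta)Ts_T$.

By (7), the second sum is eventually at most $\sum_{\tau<t\le T}a_t+2\log T$, where
$$a_t=\sum_g\alpha_t(g)\Big(\int_\theta\frac{f\,\hat f_t(\cdot\,;g)}{G_t}-\mu\Big).$$
It suffices to prove $\limsup a_t/s_t\le0$. Each bracket is bounded. By (a), we may therefore restrict attention to $|\delta/\hat\delta_t-1|\le\epsilon$, for an arbitrarily small $\epsilon$.

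For fixed $\delta$ and $\delta'$, the integral $\int_\theta f\hat f_t/\bar F_{\delta'}$ is an average of bounded i.i.d. variables. Uniformly over $g,g'\le t$, it differs from its mean by $O(\sqrt{(\log t)/t})=o(s_t)$. Since $w-1\le\log w+C(w-1)^2$ on $[c,C]$, the mean satisfies
$$\int_\theta f\,\frac{\bar F_\delta}{\bar F_{\delta'}}-\mu\le K(\delta')-K(\delta)+C\|\bar F_\delta-\bar F_{\delta'}\|_2^2.$$

Let $|\delta/\delta'-1|\le\epsilon$. Lemma 1(c) gives $K(\delta')-K(\delta)\le C\epsilon\delta+o(\delta)$. Assumption A gives $\|F(\cdot-u)-F\|_2^2\le C\|u\|$, so
$$\|\bar F_\delta-\bar F_{\delta'}\|_2\le\int|k_\delta-k_{\delta'}|(u)\,\|F(\cdot-u)-F\|_2\,du\le C\epsilon\sqrt\delta.$$
Thus $\limsup a_t/s_t\le C\epsilon$, with $C$ independent of $\epsilon$. This proves (b).

(c) There are finitely many partitions, so this follows from (b) and (5).

(d) By (c), $1-\omega_t(\mathcal P^*)\le e^{-cts_t}$ for large $t$. By (a) and (16), every node estimate is at least $c$ on its region for large $t$. Also $\mathbb E\tilde f_t^{\mathcal P}(x_t)\le\|f\|_\infty$, so Markov's inequality gives $\tilde f_t^{\mathcal P}(x_t)\le t^2$ for all $\mathcal P$ and large $t$. Hence the terms $\log(f_t/\tilde f_t^{\mathcal P^*})(x_t)$ are absolutely summable from some time on. Now apply (b). □

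**Remark:** The exponent of $T$ in the loss does not improve with smoothness, even for the uniform density. For $d=1$ the loss has order $T^{2/3}$, against about $T^{1/3}$ for the histograms of [10]. The constant regret of [1] therefore holds against a class whose best member is polynomially worse than a histogram on these densities.

## V. The Shape of the Limit Partition

### A. Two or More Dimensions

Two positive Hölder densities that agree on the walls of the tree have the same functional $J$, however different they are inside the regions. The functional also limits the useful depth.

**Theorem 2.** *Let $d\ge2$, and let $f$ be positive and $\beta$-Hölder on $S$. A minimizer of $J$ never splits a node on which*
$$\frac{\max f}{\min f}<\frac{2d}{2d-1}.$$
*Consequently there is a $D_0$, depending only on $f$, such that the minimizers and $J^*$ are the same for all $D\ge D_0$.*

*Proof of Theorem 2.* Up to a common factor, $J(\theta)=|\theta|\,P(\theta)^{d/(d+1)}$, where $P(\theta)=|\theta|^{-1}\int_{\partial\theta}f$. A node at layer $md+j$, with $0\le j<d$, has surface to volume ratio $2^{m+1}(d+j)$. From one layer to the next, this ratio grows by a factor of at least $2d/(2d-1)$.

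Under the stated condition, every strict descendant $\theta'$ of $\theta$ therefore has $P(\theta')>P(\theta)$. Volumes add, so any subdivision of $\theta$ increases $J$. By uniform continuity, all nodes of some layer $D_0$ satisfy the condition. □

**Remark:** Splits do occur. For $f\propto e^{ax^{(1)}}$ with $a\to\infty$, the face $x^{(1)}=1$ dominates the perimeter, and the first split multiplies $J$ by $2^{-1/(d+1)}+o(1)$. On the other hand, a true partition need not be recovered. The root is the unique minimizer for $f\equiv1$. By continuity of (9), it remains so when $f$ is constant on the regions of a pruning, with distinct values close enough to $1$.

### B. One Dimension

For $d=1$ and continuous $f$, the cost of $\theta=[a,b]$ is
$$J(\theta)=\kappa^{2/3}\big(f(a)+f(b)\big)^{2/3}W_\theta^{1/3}.$$
This is random, and the randomness can decide the entire partition.

**Theorem 3.** *Let $d=1$, and let $f$ be positive and $\beta$-Hölder on $[0,1]$. For every depth $D$ and every partition $\mathcal P$ of the tree,*
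$$\Pr\big(\omega_T(\mathcal P)\to1\big)>0.$$

*Proof of Theorem 3.* We construct an open set of finite prefixes after which $\mathcal P$ is the unique minimizer of $J$, whatever follows. Since $f$ is positive, this set has positive probability, and Theorem 1(d) applies.

Take $\epsilon$ with $\epsilon\sqrt{\max f}<2^{-D-1}$, and a much smaller $\zeta$. Begin with the midpoints of all regions of $\mathcal P$. Then treat each $\theta=[a,b]\in\mathcal P$ as follows.

1. Walk from the midpoint to $a+\epsilon\sqrt{f(a)}$ in steps of length at most $\zeta$.
2. Jump to $a+\zeta$, and fill the skipped interval in steps of length at most $\zeta$.
3. Do the same towards $b$, with $f(b)$ in place of $f(a)$.

Allow each point to move by less than $\zeta/2$. Apart from the two jumps, every present or future edge of $\theta$ has length at most $2\zeta$. By the count in Lemma 2(a), summed over dyadic ranges, the squares of these lengths total $O(\zeta)$. Hence
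$$W_\theta=\epsilon^2\big(f(a)+f(b)\big)+O(\zeta),$$
and $J(\theta)\to(\kappa\epsilon)^{2/3}(f(a)+f(b))$ as $\zeta\to0$, uniformly over continuations.

Any subdivision of $\theta$ contains two distinct nodes $[a,a']$ and $[b',b]$. Each jump lies within one leaf, so
$$W_{[a,a']}\ge\epsilon^2f(a)-O(\zeta),\qquad W_{[b',b]}\ge\epsilon^2f(b)-O(\zeta).$$
In the limit $\zeta\to0$, the subdivision therefore costs at least
$$(\kappa\epsilon)^{2/3}\Big[\big(f(a)+f(a')\big)^{2/3}f(a)^{1/3}+\big(f(b)+f(b')\big)^{2/3}f(b)^{1/3}\Big].$$
This strictly exceeds the limit of $J(\theta)$. So every proper refinement of $\mathcal P$ is worse than $\mathcal P$ for small $\zeta$.

A partition that does not refine $\mathcal P$ has a node containing at least two regions of $\mathcal P$. The first two instances in that node are at distance at least $2^{-D}-\zeta$. Its cost is thus bounded below independently of $\epsilon$, while $J(\mathcal P)=O(\epsilon^{2/3})$. Choosing $\epsilon$ small, and then $\zeta$, completes the proof. □

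### C. Smooth Densities That Vanish on the Boundary

Under Assumption B, the root has no wall cost of order $\delta$, while every other partition has one. Theorem 1 does not apply, since $f$ is not bounded below, but cruder estimates suffice.

**Theorem 4.** *Under Assumption B, for every dimension, every depth and every $h\in(0,1]$, we have $\omega_T(\{S\})\to1$ almost surely.*

*Proof of Theorem 4.* Fix a node and let $p$ be as in Lemma 1(d). We first show that for each $\epsilon>0$, eventually

$$\min_{g\le T}L_T(g)\le T^\epsilon\big(T^{q/(q+p)}+T^{3/5}\big).\tag{24}$$

Let $T$ be a power of two and $g=\lceil T^{2/(q+p)}\rceil$. By (12),
$$L_T(g)\le Y_1+|Y_2|+CY_3\log T+gN(\delta)+C,$$
where the last constant accounts for the first visit. Here $Y_1,Y_2,Y_3$ are the sums of $\log(f/\bar F_\delta)(x_t)$, $v_t-1$ and $(v_t-1)^2$, respectively, over $2\le t\le T$ with $x_t\in\theta$. Lemma 1(b) controls all three.

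- The terms of $Y_1$ are i.i.d. with mean $K(\delta)$. Their second moment is bounded, because $\log^2w\le w+1/w$. Thus $\mathbb E|Y_1|\le TK(\delta)+C\sqrt T$.
- We have $\operatorname{Var}\hat f_t(x;g)\le C\bar F_\delta(x)/\lambda_t$. Thus $\mathbb EY_3\le C\delta^{-d}\log T$.
- The conditional mean of the $t$th term of $Y_2$ is the average over $i<t$ of the bounded centered variables $1_\theta(x_i)\,(k_\delta*(F/\bar F_\delta))(x_i)-\mu$. The martingale part has second moment at most $\mathbb EY_3\le CT$. Thus $\mathbb E|Y_2|\le C\sqrt T$.

Markov's inequality and the Borel–Cantelli lemma, with Lemmas 1(d) and 2(a), now give (24) along powers of two. For $T/2<n\le T$, Lemma 3(a) gives $L_n(g)\le L_T(g)+T^{3/5}$. As $\epsilon$ is arbitrary, (24) holds for all large times.

Put $\gamma=q/(q+1)\ge2/3$. For the root we have $p=2\beta>1$. So (24) and (6) give an $\epsilon_0>0$ such that eventually $\tilde L_T(S)\le T^{\gamma-\epsilon_0}$.

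Now let $\mathcal P\ne\{S\}$. Each of its regions lies on one side of the first cut. Hence some $\theta\in\mathcal P$ has the center of the ball of Assumption B on its boundary, and this node has $\Lambda(\delta)\ge c\delta$.

Take $0<\epsilon<\min\{\epsilon_0,\,1/15,\,(1-\gamma)/2\}$. By (24), some $g\le T$ has loss at most $2T^{\gamma+\epsilon}$ in this node. By Lemma 3(c), every $\delta\le T^{-1/(q+1)-\epsilon}$ has loss at least $cT^{\gamma+2\epsilon}$. The total weight of these small bandwidths therefore tends to zero, and Lemma 3(b) yields
$$\tilde L_T(\theta)\ge cT^{\gamma-\epsilon}.$$
The same lemma bounds the loss of every other node below by $-T^{3/5}$. Thus $\tilde L_T(\mathcal P)-\tilde L_T(S)\to\infty$, and (5) completes the proof. □

## VI. Conclusion

We identified the partition and the bandwidths that a likelihood weighted tree of Gaussian KDEs learns from i.i.d. data. For positive Hölder densities in two or more dimensions, the tree trades weighted perimeter against volume, and curvature plays no role at leading order. In one dimension, the volume is replaced by the total squared edge length of the on-line nearest neighbor graph, and a finite prefix of the data can force any pruning. For the smooth densities of Assumption B, the hierarchy collapses to the root.

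These results concern exact kernels and a fixed depth. They are asymptotic, and for $d\ge2$ our error terms decay only logarithmically, so they do not predict detection accuracy at a particular sample size. They do show that the limiting behavior is governed by the walls. We leave open which partition is learned when the kernels are reflected at the walls, when the depth grows with $T$, or when finitely many random features are used.
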